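\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\g}{\bb{g}}
\newcommand{\h}{\bb{h}}
\newcommand{\kk}{\bb{k}}
\newcommand{\uu}{\bb{u}}
\newcommand{\vv}{\bb{v}}
\newcommand{\x}{\bb{x}}
\newcommand{\z}{\bb{z}}
\newcommand{\et}{\bb{\eta}}
\newcommand{\om}{\bb{\omega}}
\newcommand{\be}{\bb{\beta}}
\newcommand{\ze}{\bb{\zeta}}
\newcommand{\0}{\bb{0}}
\newcommand{\ones}{\bb{1}\bb{1}^\top}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
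\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Growth Criterion for Isotropic Pseudo-Variograms with a Common Diagonal in Gneiting's Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gneiting's space-time covariance model accepts every bounded completely monotone generator if the spatial lag enters through its squared norm, and it accepts every spatial pseudo-variogram if the generator is a generalized Stieltjes function. We ask when both kinds of generality can be had at once. Consider a continuous isotropic pseudo-variogram on $\RR^d$, $d\ge2$, whose diagonal entries all equal $g_0\not\equiv0$. We show that some finite exponent makes the model valid for all these generators, if and only if $g_0(\lambda\h)\ge2g_0(\h)$ for some $\lambda>1$ and all $\h$. The exponent can be chosen to depend only on $\lambda$, $d$ and the number of components. We also show that the criterion breaks down when the diagonal entries differ.
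\end{abstract}

\section{Introduction}

Many space-time covariance models are assembled from one function describing variation in space, one describing variation in time, and a generator which couples the two. For an $m$-variate random field $\bb Z$, a natural description of variation is the pseudo-variogram $\g:\RR^d\to\RR^{m\times m}$,
\[
g_{ij}(\h)=\tfrac12\operatorname{Var}\bigl(Z_i(\x+\h)-Z_j(\x)\bigr),\qquad i,j=1,\dots,m,
\]
provided that these variances exist and are free of $\x$. For $m=1$ this is the usual variogram. The best known coupling goes back to Gneiting \cite{gneiting}. In its general form it reads
\begin{equation}\label{eq:model}
G_{ij}(\h,\uu)=\frac1{f_{ij}(\uu)^r}\,\varphi\left(\frac{g_{ij}(\h)}{f_{ij}(\uu)}\right),\qquad(\h,\uu)\in\RR^d\times\RR^l,
\end{equation}
where $\bb f$ is conditionally negative definite with positive entries, for instance one plus a temporal pseudo-variogram.

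D\"orr and Schlather \cite{ds} give two sufficient conditions for the validity of \eqref{eq:model}. Their Corollary 4.2 allows every bounded completely monotone $\varphi$ with $r\ge d/2$, but requires $g_{ij}(\h)=\|\h\|^2$. Their Theorem 4.3, a multivariate version of a theorem of Menegatto \cite{menegatto}, allows every pseudo-variogram $\g$, but requires $\varphi$ to be a generalized Stieltjes function of order at most $r$. Such a function decays no faster than $x^{-r}$, which rules out the exponential, powered exponential and Mat\'ern generators.

Related work has mostly kept one of the two restrictions. The temporal functions which go with the squared norm are characterized in \cite{zp}, and the extensions in \cite{ace,ep} retain the Euclidean distance in space. Other spatial structures are reached by isometric embeddings \cite{mop}, or by generators of Stieltjes and complete Bernstein type \cite{bm}. For the single variogram $\|\h\|$, the existence of an exponent which serves all generators can be read off, after a Fourier transform, from classical results on the complete monotonicity of $y^{-a}(1+y^2)^{-b}$ \cite{fi}. We are not aware of a general criterion, even for $m=1$.

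This article asks which spatial pseudo-variograms can be combined with all bounded completely monotone generators, at the price of a larger but finite exponent. In Section~\ref{sec:admissible}, we translate the question into a Schoenberg-type condition in which a Bessel function takes the place of the exponential. In Section~\ref{sec:growth}, we answer it for continuous isotropic pseudo-variograms in dimension $d\ge2$ with a common non-zero diagonal entry, and thus for all non-zero continuous isotropic variograms in these dimensions. The answer is a growth condition on the diagonal, with no assumption on smoothness or on the spectral tails. The main step of the proof occupies Section~\ref{sec:spectral}. In Section~\ref{sec:models}, we give examples and show that the criterion can fail if the diagonal entries differ.

\section{Admissible exponents for pseudo-variograms}\label{sec:admissible}

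Scalar functions are applied to matrices componentwise, and $\bb1=(1,\dots,1)^\top\in\RR^m$. A function $\bb f:\RR^l\to\RR^{m\times m}$ with $f_{ij}(\uu)=f_{ji}(-\uu)$ is conditionally negative definite if $\sum_{p,q}\vv_p^\top\bb f(\uu_p-\uu_q)\vv_q\le0$ whenever $\bb1^\top\sum_p\vv_p=0$. This holds if and only if $e^{-s\bb f}$ is positive definite for all $s>0$, and the pseudo-variograms are exactly those functions of this kind whose diagonal vanishes at $\0$ \cite[Theorems 2.2 and 3.2]{ds}. Positive definite matrix-valued functions are closed under componentwise products, mixtures and pointwise limits. The bounded completely monotone functions are the mixtures of $x\mapsto e^{-tx}$, $t\ge0$, by finite measures.

\begin{definition}
A number $r>0$ is an admissible exponent for a pseudo-variogram $\g$, if \eqref{eq:model} is positive definite for all $l\in\mathbb N$, all conditionally negative definite $\bb f:\RR^l\to(0,\infty)^{m\times m}$ and all bounded completely monotone $\varphi$.
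\end{definition}

For $r>0$, let
\[
F_r(x)=\sum_{k=0}^\infty\frac{(-x)^k}{k!\,\Gamma(r+k)}=x^{(1-r)/2}J_{r-1}(2\sqrt x),
\]
so that $F_r'=-F_{r+1}$. We use the classical Laplace pair \cite{watson}
\begin{equation}\label{eq:laplace}
\frac{e^{-x/y}}{y^r}=\int_0^\infty e^{-ys}s^{r-1}F_r(sx)\,ds,\qquad
s_+^{r-1}F_r(sx)=\frac1{2\pi\ii}\int_{\operatorname{Re}y=y_0}\frac{e^{ys-x/y}}{y^r}\,dy,
\end{equation}
the second formula for $r>1$ and any $y_0>0$. The mean of $\cos\ip{\h}{\cdot}$ over the unit sphere of $\RR^n$ is $\Omega_n(\|\h\|)$, where $\Omega_n(x)=\Gamma(n/2)F_{n/2}(x^2/4)$. By Schoenberg's theorems \cite{schoenberg}, a continuous function $\psi(\|\cdot\|)$ is positive definite on $\RR^n$ if and only if $\psi$ is a scale mixture of $\Omega_n$, and on every $\RR^n$ if and only if $\psi(\sqrt{\cdot})$ is completely monotone.

\begin{theorem}\label{thm:bessel}
The exponent $r$ is admissible for a pseudo-variogram $\g$, if and only if $F_r(s\g)$ is positive definite for all $s>0$.
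\end{theorem}

\begin{proof}
By \eqref{eq:laplace}, $f_{ij}^{-r}e^{-tg_{ij}/f_{ij}}=\int_0^\infty e^{-sf_{ij}}s^{r-1}F_r(stg_{ij})\,ds$. Mixing over $t$ gives the if part. Conversely, fix finitely many $\x_p\in\RR^d$ and $\vv_p\in\RR^m$, and put
\[
L(y)=y^{-r}\sum_{p,q}\vv_p^\top e^{-\g(\x_p-\x_q)/y}\vv_q .
\]
The choice $\bb f(\uu)=(y+\|\uu\|^2)\ones$ shows that $L(y+\|\cdot\|^2)$ is positive definite on every $\RR^l$, for every $y>0$. Hence $L$ is completely monotone. It is the Laplace transform of the continuous function $s^{r-1}\sum_{p,q}\vv_p^\top F_r(s\g(\x_p-\x_q))\vv_q$, which is therefore non-negative.
\end{proof}

\begin{corollary}\label{cor:sum}
If $r$ and $r'$ are admissible for $\g$ and $\g'$, then $r+r'$ is admissible for $\g+\g'$. Every number larger than an admissible exponent is admissible. A constant $m$-variate pseudo-variogram has the admissible exponent $m/2$.
\end{corollary}

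\begin{proof}
For the first claim, multiply the two models with $\varphi(x)=e^{-tx}$ and mix over $t$. The second is the case $\g'=\0$. A constant pseudo-variogram is the matrix of squared distances of $m$ points in $\RR^m$, so Theorem~\ref{thm:bessel} gives the third.
\end{proof}

We call $\g$ isotropic if $\g(\h)$ depends on $\|\h\|$ only. A continuous isotropic variogram has a unique L\'evy--Khintchine representation \cite{sato}
\begin{equation}\label{eq:lk}
g_0(\h)=a\|\h\|^2+\int(1-\cos\ip\h\et)\,\nu(d\et),
\end{equation}
with $a\ge0$ and a rotation invariant measure $\nu$ on $\RR^d\setminus\{\0\}$ which integrates $\min(1,\|\et\|^2)$.

\begin{lemma}\label{lem:rep}
Let $\g$ be a continuous isotropic pseudo-variogram whose diagonal entries all equal \eqref{eq:lk}. Then
\begin{equation}\label{eq:rep}
g_{ij}(\h)=Q_{ij}+a\|\h\|^2+\int\bigl(1-R_{ij}(\et)\cos\ip\h\et\bigr)\,\nu(d\et),
\end{equation}
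where $\bb Q$ is a constant pseudo-variogram, $\bb R(\et)$ is a real correlation matrix depending only on $\|\et\|$, and $\int(1-R_{ij})\,d\nu<\infty$.
\end{lemma}

\begin{proof}
Let $\bb Z$ have pseudo-variogram $\g$. As $\g$ is even, $\vv^\top\bb Z$ has the variogram $\vv^\top(\g(\h)-\g(\0))\vv$ for each $\vv\in\RR^m$. Uniqueness in \eqref{eq:lk} and polarization give
\[
g_{ij}(\h)-g_{ij}(\0)=a_{ij}\|\h\|^2+\int(1-\cos\ip\h\et)R_{ij}\,d\nu,
\]
with $a_{ii}=a$ and radial correlation matrices $\bb R$. If $\bb1^\top\vv=0$, then $-\vv^\top\g\vv$ is positive definite, so its mean under a centred isotropic Gaussian law is non-negative. Letting the variance of this law tend to infinity, we obtain
\[
\sum_{i,j}v_iv_ja_{ij}=0,\qquad\int\vv^\top\bb R\vv\,d\nu\le-\vv^\top\g(\0)\vv .
\]
Differences of two unit vectors yield $a_{ij}=a$ and $\int(1-R_{ij})\,d\nu<\infty$. The inequality then says that $\bb Q=\g(\0)-\int(\ones-\bb R)\,d\nu$ is conditionally negative definite.
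\end{proof}

\section{A characterization by growth}\label{sec:growth}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $\g:\RR^d\to\RR^{m\times m}$ be a continuous isotropic pseudo-variogram with $g_{11}=\dots=g_{mm}=g_0\not\equiv0$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $\lambda>1$ such that $g_0(\lambda\h)\ge2g_0(\h)$ for all $\h\in\RR^d$.
\item[(b)] The pseudo-variogram $\g$ has an admissible exponent.
\item[(c)] There is $n\in\mathbb N$ such that $\psi(\sqrt{\g})$ is positive definite for every continuous $\psi$ for which $\psi(\|\cdot\|)$ is positive definite on $\RR^n$.
\item[(d)] There are $r>0$ and a bounded completely monotone function $\varphi\not\equiv0$ satisfying $\liminf_{x\to\infty}x^r\varphi(x)=0$, such that
\[
(\h,u)\mapsto(1+u^2)^{-r}\varphi\bigl(tg_0(\h)/(1+u^2)\bigr)
\]
is positive definite on $\RR^d\times\RR$ for all $t>0$.
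\end{itemize}
If (a) holds, the exponent in (b) and the dimension in (c) can be chosen to depend on $d$, $m$ and $\lambda$ only.
\end{theorem}

Thus, if one rapidly decaying generator works at all scales for one component, then all generators work for the whole matrix, possibly with a larger exponent. The decay assumption in (d) cannot be dropped, because generalized Stieltjes generators work for every $\g$.

Condition (a) is a global weak lower scaling condition in the language of L\'evy processes. Its spectral form in the next lemma is known there, cf.\ \cite{gs}; we include the short proof. For $\varepsilon,\ell>0$, let
\begin{gather*}
A(\varepsilon)=\nu(\|\et\|>\varepsilon),\qquad\sigma(\varepsilon)^2=a+\frac1{2d}\int_{\|\et\|\le\varepsilon}\|\et\|^2d\nu,\\
H(\ell)=2da\ell^2+\int\min(1,\ell^2\|\et\|^2)\,d\nu=2d\ell^2\sigma(1/\ell)^2+A(1/\ell).
\end{gather*}
The function $H$ is non-decreasing. For $d\ge2$, $1-\Omega_d(x)$ is comparable to $\min(1,x^2)$, so that
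\begin{equation}\label{eq:H}
c_dH(\|\h\|)\le g_0(\h)\le2H(\|\h\|)\qquad\text{for some }c_d\in(0,1].
\end{equation}

\begin{lemma}\label{lem:growth}
Let $d\ge2$ and $g_0\not\equiv0$. Condition (a) implies
\begin{equation}\label{eq:kappa}
\varepsilon^2A(\varepsilon)\le\kappa\,\sigma(\varepsilon)^2,\qquad\varepsilon>0,
\end{equation}
with $\kappa=\kappa(d,\lambda)>0$. In turn, \eqref{eq:kappa} implies, with $\theta=4d/(2d+\kappa)$ and $c=c(d,\kappa)>0$,
\begin{equation}\label{eq:trunc}
a\|\h\|^2+\int_{\|\et\|\le1}(1-\cos\ip\h\et)\,d\nu\ge c\,\sigma(1)^2\min(\|\h\|^2,\|\h\|^\theta).
\end{equation}
\end{lemma}

\begin{proof}
Iterating (a) and using \eqref{eq:H}, we find $L=L(d,\lambda)$ with $H(L\ell)\ge2H(\ell)$ for all $\ell$. Hence
\[
2A(1/\ell)\le H(L\ell)\le2dL^2\ell^2\sigma(1/\ell)^2+A(1/\ell),
\]
which gives \eqref{eq:kappa}. Under \eqref{eq:kappa}, the locally Lipschitz function $H$ satisfies $\ell H'(\ell)=4d\ell^2\sigma(1/\ell)^2\ge\theta H(\ell)$ almost everywhere, so $H(\ell)/\ell^\theta$ is non-decreasing. With $\ell=\|\h\|$, the left-hand side of \eqref{eq:trunc} is at least $c\ell^2\sigma(\min(1,1/\ell))^2$. For $\ell\ge1$, this is bounded below by a multiple of $H(\ell)\ge\ell^\theta\sigma(1)^2$.
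\end{proof}

The substance of Theorem~\ref{thm:main} lies in the next statement, which is proved in Section~\ref{sec:spectral}.

\begin{proposition}\label{prop:core}
Let $d\ge2$. There is $r=r(d,m,\kappa)$ with the following property. If $\g$ has the form \eqref{eq:rep} with $\bb Q=\0$, $a>0$ and a finite measure $\nu$ which vanishes near the origin, and if \eqref{eq:kappa} holds, then $F_r(\g)$ is positive definite.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), so that \eqref{eq:kappa} holds and $\sigma>0$. For $\delta>0$, replace $a$ by $\sigma(\delta)^2$ and $\nu$ by its restriction to $\{\|\et\|>\delta\}$ in \eqref{eq:rep}. This leaves $A$ and $\sigma$ unchanged on $[\delta,\infty)$ and makes them constant on $(0,\delta]$, so it preserves \eqref{eq:kappa}. So does multiplication of $(a,\nu)$ by $s>0$. Applying Proposition~\ref{prop:core} and letting $\delta\to0$, we see that $F_r(s(\g-\bb Q))$ is positive definite for all $s>0$. By Theorem~\ref{thm:bessel} and Corollary~\ref{cor:sum}, $r+m/2$ is admissible for $\g$.

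By Theorem~\ref{thm:bessel}, the property in (c) holds for $n$ if and only if $n/2$ is admissible. Hence (b) and (c) are equivalent. Clearly (b) implies (d).

Assume (d). We compare two time points, as in \cite{zp}. If $G$ is the covariance of a space-time field $Z$ and is even in $u$, then $2G(\cdot,0)-2G(\cdot,u)$ is the covariance of $Z(\cdot,0)-Z(\cdot,u)$. Therefore
\begin{equation}\label{eq:twotimes}
t_2^r\varphi(t_2g_0)-t_1^r\varphi(t_1g_0)\quad\text{is positive definite for }0<t_1\le t_2 .
\end{equation}
Let $\ell>0$ and $L,x\ge1$, and take $t_1=1/H(L\ell)$ and $t_2=x/(c_dH(\ell))$. The function in \eqref{eq:twotimes} has non-negative mean at $L\ell\bb\xi$, where $\bb\xi$ is standard normal in $\RR^d$. By \eqref{eq:H},
\begin{equation}\label{eq:nec}
\mathbb P(\|\bb\xi\|\le1)\,\varphi(2)\le\left(\frac{H(L\ell)}{c_dH(\ell)}\right)^r x^r\Bigl(\varphi(x)+\varphi(0)\,\mathbb P(\|\bb\xi\|<1/L)\Bigr).
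\end{equation}
The left-hand side is positive. Choosing first $x$ and then $L$, we can make the product of the last two factors arbitrarily small. So there is $L$ with $H(L\ell)\ge4H(\ell)/c_d$ for all $\ell$, and (a) follows from \eqref{eq:H}.
\end{proof}

\begin{remark}
The exponent has to depend on both $\lambda$ and $m$. For $g_0(\h)=\|\h\|^\alpha$, inequality \eqref{eq:nec} with $\varphi(x)=e^{-x}$, $x=d\log L$ and $L\to\infty$ gives $r\ge d/\alpha$. For $g_{ij}(\h)=\|\h\|^2+1-\delta_{ij}$, Theorem~\ref{thm:bessel} requires $F_r\ge-F_r(0)/(m-1)$ on $(0,\infty)$. This fails for large $m$, since $F_r$ takes negative values.
\end{remark}

\section{Positivity of the spectral density}\label{sec:spectral}

Throughout this section, $\g$ is as in Proposition~\ref{prop:core}. Positive constants $c,C$ may change from line to line and depend only on $d$, $m$ and $\kappa$, unless stated otherwise. The bracket $\ip\cdot\cdot$ is extended bilinearly to complex vectors.

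We remove the high frequencies of $\nu$ and treat the rest by a saddle point argument. Both devices are familiar from density estimates for L\'evy processes, see \cite{ks,kaleta}. The difficulty here is that, unlike in the case of $e^{-\g}$, what is left after the removal need not be positive definite. We will show that its Fourier transform is positive semi-definite outside a ball, and that only these frequencies are needed.

For $\varepsilon>0$ and $\rho>d+1$, put
\begin{gather*}
g^\varepsilon_{ij}(\h)=A(\varepsilon)+a\|\h\|^2+\int_{\|\et\|\le\varepsilon}(1-R_{ij}\cos\ip\h\et)\,d\nu,\qquad
\bb V^{\rho,\varepsilon}(\om)=\int F_\rho(\g^\varepsilon(\h))e^{-\ii\ip\om\h}d\h,\\
\Lambda_\varepsilon(\z)=a\ip\z\z+\int_{\|\et\|\le\varepsilon}(\cosh\ip\z\et-1)\,d\nu,\qquad\z\in\mathbb C^d .
\end{gather*}
By \eqref{eq:laplace} with $y_0=1$, all functions $F_{\rho+n}(g^\varepsilon_{ij}(\h))$, $n\ge0$, are bounded in modulus by $\int e^{-a\|\h\|^2/|y|^2}|y|^{-\rho}|dy|$, which is integrable in $\h$. We may thus expand $F_\rho$ in a Taylor series around $\g^{\varepsilon/2}$ and transform term by term. This gives
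\begin{equation}\label{eq:conv}
V_{ij}^{\rho,\varepsilon}(\om)=\sum_{n=0}^\infty\frac1{n!}\int V_{ij}^{\rho+n,\varepsilon/2}(\om-\et_1-\dots-\et_n)\prod_{p=1}^nR_{ij}(\et_p)\,\nu(d\et_p),
\end{equation}
where each $\et_p$ ranges over the shell $\varepsilon/2<\|\et\|\le\varepsilon$.

The matrices $\bb V^{\rho,\varepsilon}(\om)$ can be almost singular, so entrywise error bounds are not enough. The following lemma provides relative bounds for quadratic forms. Its first step is a simple variant of Tur\'an's power sum inequality \cite{turan}.

\begin{lemma}\label{lem:points}
Let $\x_1,\dots,\x_m,\vv\in\RR^m$ and $\Delta_{ij}=\|\x_i-\x_j\|^2$. For a complex symmetric matrix $\bb T$ with operator norm $\|\bb T\|\le1$, put $W_{ij}=(\x_i-\x_j)^\top\bb T(\x_i-\x_j)$ and $M(\bb T)=\sum_{i,j}v_iv_je^{-W_{ij}}$. Then $M(\bb I)\ge0$ and, with $C=C(m)$,
\begin{align}
|M(\bb T)|&\le CM(\bb I)\max_{i,j}(1+\Delta_{ij})^{2m}|e^{-W_{ij}}|,\label{eq:M1}\\
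|M(\bb T)-M(\bb I)|&\le CM(\bb I)\,\|\bb T-\bb I\|\qquad\text{if }\|\bb T-\bb I\|\le1/2.\label{eq:M2}
\end{align}
\end{lemma}

\begin{proof}
Let $p(\ze)=\sum_iv_ie^{\ii\ip\ze{\x_i}}$, so that $M(\bb I)=c\int|p(\ze)|^2e^{-\|\ze\|^2/4}d\ze$. Fix $\ze$ and let $n=\lceil2m(1+\|\ze\|)\rceil$. For $\|\ze_0\|\le1$, put $\ze_j=\ze_0+j(\ze-\ze_0)/n$. Then $p(\ze_j)=\sum_iv_i'z_i^j$ with $|z_i|=1$. By Newton's interpolation formula, the remainder of $z^n$ modulo $\prod_i(z-z_i)$ has coefficients of modulus at most $Cn^m$. Hence $|p(\ze)|\le Cn^m\sum_{j<m}|p(\ze_j)|$. For $j<m$, the map $\ze_0\mapsto\ze_j$ is a similarity of ratio at least $1/2$, and $\|\ze_j\|\le2$. Squaring and integrating over $\ze_0$ gives
\[
|p(\ze)|^2\le C(1+\|\ze\|)^{2m}M(\bb I).
\]
By Fourier inversion, every Schwartz function $\phi$ on $\RR^m$ therefore satisfies
\[
\Bigl|\sum_{i,j}v_iv_j\phi(\x_i-\x_j)\Bigr|\le CM(\bb I)\sum_{|\alpha|\le4m}\|\partial^\alpha\phi\|_{L^1}.
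\]
The choice $\phi(\x)=e^{-\x^\top\bb T\x}-e^{-\|\x\|^2}$ yields \eqref{eq:M2}. For \eqref{eq:M1}, take $\phi(\x)=e^{-\x^\top\bb T\x}\bigl(1-\prod_{i,j}(1-\chi_{ij}(\x))\bigr)$. Here $\chi_{ij}$ is a fixed smooth bump, rescaled to the ball of radius $(1+\sqrt{\Delta_{ij}})^{-1}$ around $\x_i-\x_j$ and equal to one at its centre. On this ball, $|\x^\top\bb T\x-W_{ij}|\le3$. If it is the smallest of the balls containing $\x$, each differentiation of $\phi$ at $\x$ costs a factor of at most $C(1+\sqrt{\Delta_{ij}})$.
\end{proof}

In the next lemma $\varepsilon=1$. We write $A,\sigma,\Lambda$ for $A(1),\sigma(1),\Lambda_1$, and all integrals against $\nu$ extend over $\|\et\|\le1$. Given $t>0$ and $\be\in\RR^d$, we abbreviate $b=\|\be\|$, $x=\ip\be\et$ and $\bar x=\min(1,|x|)$, and we set
\[
K=t\int\bar x^4\cosh x\,d\nu,\qquad P=\rho+K,\qquad N=t\Bigl(a+\int\|\et\|^2\cosh(b\|\et\|)\,d\nu\Bigr).
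\]
Note that $t\sigma^2\le N\le2de^bt\sigma^2$ and $K\le b^2N$.

\begin{lemma}\label{lem:saddle}
For every $c_1>0$ there is $\rho_0=\rho_0(d,m,\kappa,c_1)$ such that $\bb V^{\rho,1}(\om)$ is positive semi-definite whenever $\rho\ge\rho_0$ and some pair $(t,\be)$ satisfies
\begin{gather}
t\nabla\Lambda(\be)=\om,\qquad(\rho-tA)t+t^2\Lambda(\be)=1,\qquad tA\le\rho/4,\label{eq:saddle}\\
N\ge c_1\rho,\qquad P\ge c_1\rho e^{b/8}.\label{eq:large}
\end{gather}
\end{lemma}

\begin{proof}
In this proof, constants may also depend on $c_1$. Let $B=1+b$. For large $\rho_0$, \eqref{eq:large} gives
\begin{equation}\label{eq:sizes}
e^b\le P^8,\qquad B\le C\log P,\qquad N\ge cP/B^2 .
\end{equation}

\emph{Step 1: an integral representation.}
Insert \eqref{eq:laplace} with $y=(1+\ii\tau)/t$, $\tau\in\RR$, into the definition of $\bb V^{\rho,1}$. For fixed $y$, move $\ii\h$ to $\z=\be+\ii\h$. This is allowed, as $a>0$ gives Gaussian decay on the strip. Put $\kk=\h-\tau\be$ and
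\[
\Phi(\tau,\kk)=y-\rho\log y+\frac{\Lambda(\z)-A}y-\ip\om\z,\qquad
W_{ij}=\frac t{1+\ii\tau}\int(1-R_{ij})\cosh\ip\z\et\,d\nu,
\]
and let $\Psi=\Phi(0,\0)-\Phi$. Up to a positive factor which is the same for all $i,j$, the entry $V_{ij}^{\rho,1}(\om)$ equals $\iint e^{-\Psi-W_{ij}}\,d\kk\,d\tau$.

Regard the columns of $\bb R^{1/2}$ as vectors $\x_1,\dots,\x_m$ in $L^2(\frac t2\cosh x\,d\nu;\RR^m)$. Then $W_{ij}=(\x_i-\x_j)^\top\bb T(\x_i-\x_j)$, where $\bb T$ is the compression to their span of multiplication by
\[
\frac{\cosh\ip\z\et}{(1+\ii\tau)\cosh x}.
\]
We identify the span with a subspace of $\RR^m$ and extend $\bb T$ by the identity. The moduli of $\cosh w$ and $\sinh w$ are at most $\cosh(\operatorname{Re}w)$, so $\|\bb T\|\le1$ and $\|\bb T-\bb I\|\le|\tau|+\|\h\|\le B|\tau|+\|\kk\|$. Fix $\vv\in\RR^m$. In the notation of Lemma~\ref{lem:points}, we have $\Delta_{ij}=t\int(1-R_{ij})\cosh x\,d\nu$, and we have to show that the real number
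\begin{equation}\label{eq:goal}
\iint e^{-\Psi}M(\bb T)\,d\kk\,d\tau
\end{equation}
is non-negative.

\emph{Step 2: the central region.}
Let $\Theta(w)=\cosh w-1-w^2/2$. Rotation invariance gives $\Lambda(\z)=\sigma^2\ip\z\z+\int\Theta(\ip\z\et)\,d\nu$, and $\z=(1+\ii\tau)\be+\ii\kk$. So, up to an affine function of $(\tau,\kk)$, the function $\Psi$ equals
\[
\rho\log(1+\ii\tau)+\frac{tA+t\sigma^2\|\kk\|^2}{1+\ii\tau}-t\int\frac{\Theta(x+\ii\xi)}{1+\ii\tau}\,d\nu,\qquad\xi=\tau x+\ip\kk\et .
\]
Let $|\tau|,\|\kk\|\le1$, $s\in[0,1]$ and $q=\|\kk\|\|\et\|$. Then $|\xi|\le|\tau||x|+q\le B|\tau|\bar x+q$, and $|\Theta^{(j)}(x+\ii s\xi)|\le C(\bar x+q)^{4-j}\cosh x$ for $j\le3$. For $n=2,3$, Leibniz' rule gives
\[
\left|\frac{d^n}{ds^n}\frac{\Theta(x+\ii s\xi)}{1+\ii s\tau}\right|\le CB^n(\bar x+q)^{4-n}(|\tau|\bar x+q)^n\cosh x\le CB^n(|\tau|^n\bar x^4+q^n)\cosh x .
\]
For the last step, distinguish whether $q\le|\tau|\bar x$ or not. Together with $tA\le\rho$ and $t\sigma^2\le N$, this yields
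\begin{equation}\label{eq:taylor}
\left|\frac{d^n}{ds^n}\Psi(s\tau,s\kk)\right|\le CB^n(P\tau^2+N\|\kk\|^2)(|\tau|+\|\kk\|)^{n-2},\qquad n=2,3.
\end{equation}
By \eqref{eq:saddle}, $\Psi$ and its gradient vanish at the origin. Its Hessian there is real, since $\Psi$ is a power series in $(\ii\tau,\ii\kk)$ with real coefficients. Let
\[
\mathcal C=\{(\tau,\kk):P\tau^2\le P^{1/5},\ N\|\kk\|^2\le P^{1/5}\}.
\]
On $\mathcal C$ we have $|\tau|+\|\kk\|\le CBP^{-2/5}$ by \eqref{eq:sizes}. For large $\rho_0$, \eqref{eq:taylor} and \eqref{eq:M2} give $|\operatorname{Im}\Psi|\le CB^4P^{-1/5}\le1$ and $|M(\bb T)-M(\bb I)|\le M(\bb I)/4$ on $\mathcal C$. Since $\cos1>1/2$, the real part of the integrand in \eqref{eq:goal} is at least $e^{-\operatorname{Re}\Psi}M(\bb I)/4$ there. Moreover, $|\Psi|\le C$ on the subset where $P\tau^2+N\|\kk\|^2\le B^{-2}$. Hence
\begin{equation}\label{eq:central}
\operatorname{Re}\iint_{\mathcal C}e^{-\Psi}M(\bb T)\,d\kk\,d\tau\ge cP^{-1}N^{-d/2}M(\bb I).
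\end{equation}

\emph{Step 3: the modulus of the integrand.}
Let $\nu_{ij}$ be the measure obtained from $\nu$ by attaching to $\et$ a mark $\vartheta=0$ or $\vartheta=\pi$, with probabilities $(1+R_{ij})/2$ and $(1-R_{ij})/2$. Put $\psi=(\ip\h\et+\vartheta)/2$, $S=\sinh(x/2)$ and $U=\cosh(x/2)$. Then $R_{ij}\cosh\ip\z\et-1$ is the mean of $2(S\cos\psi+\ii U\sin\psi)^2$ over the mark. For real $p_1,p_2$ we have
\[
\operatorname{Re}\frac{(p_1+\ii p_2)^2}{1+\ii\tau}=p_1^2-\frac{(p_2-\tau p_1)^2}{1+\tau^2}.
\]
It follows that $\operatorname{Re}(\Psi+W_{ij})=\frac\rho2\log(1+\tau^2)-tA\tau^2/(1+\tau^2)+D_{ij}$, where
\begin{equation}\label{eq:D}
D_{ij}=\frac{ta\|\kk\|^2}{1+\tau^2}+2t\int\left[S^2\sin^2\psi+\frac{(U\sin\psi-\tau S\cos\psi)^2}{1+\tau^2}\right]d\nu_{ij}.
\end{equation}
As $tA\le\rho/4$, we obtain $\operatorname{Re}(\Psi+W_{ij})\ge E_{ij}:=\frac\rho4\log(1+\tau^2)+D_{ij}$. With the tilted variogram $\gamma(\h)=ta\|\h\|^2+t\int U^2(1-\cos\ip\h\et)\,d\nu$, we claim that
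\begin{align}
K\tau^2&\le C(1+\tau^2)D_{ij},\label{eq:D1}\\
\gamma(2\kk)&\le CB^2(1+\tau^2)^3D_{ij},\label{eq:D2}\\
\Delta_{ij}&\le C(1+\tau^2)^2(K+D_{ij}).\label{eq:D3}
\end{align}

The bracket in \eqref{eq:D} is a quadratic form in $(\sin\psi,\cos\psi)$ with determinant $S^4\tau^2/(1+\tau^2)$ and trace at most $1+2S^2=\cosh x$. It is bounded below by the quotient of these two numbers, and $S^4/\cosh x\ge c\bar x^4\cosh x$. This proves \eqref{eq:D1}.

Next, let $\alpha=\arctan(\tau S/U)$. Then
\[
U|\sin(\psi-\alpha)|\le|U\sin\psi-\tau S\cos\psi|,\qquad|2\alpha-\tau x|\le CB|\tau|(1+\tau^2)\bar x^2 .
\]
From $\ip\kk\et+\vartheta=2(\psi-\alpha)+(2\alpha-\tau x)$ we get $|\sin\ip\kk\et|\le2|\sin(\psi-\alpha)|+|2\alpha-\tau x|$. Squaring and integrating against $tU^2d\nu_{ij}$ gives $\gamma(2\kk)\le C(1+\tau^2)D_{ij}+CB^2(1+\tau^2)^2K\tau^2$. Now \eqref{eq:D2} follows from \eqref{eq:D1}.

For \eqref{eq:D3}, consider each sphere $\|\et\|=\ell$ separately; $R_{ij}$ is constant on it. If $(1+|\tau|)b\ell\le1/4$, then $\cosh x\le2$ and $|\tau S|\le1/4$, so for $\vartheta=\pi$
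\[
(U\sin\psi-\tau S\cos\psi)^2\ge\tfrac12\cos^2(\ip\h\et/2)-\tfrac1{16}.
\]
The spherical mean of the right-hand side is at least $1/16$, since $\Omega_d\ge-1/2$ for $d\ge2$. These spheres thus contribute at most $C(1+\tau^2)D_{ij}$ to $\Delta_{ij}$. On any other sphere, the set $\{|x|\ge b\ell/2\}$ carries at least a fixed fraction of the integral of $\cosh x$, and $\bar x\ge1/(8+8|\tau|)$ on this set. These spheres contribute at most $C(1+\tau^2)^2K$.

\emph{Step 4: the tilted variogram.}
We have
\begin{equation}\label{eq:tilted}
\gamma(\h)\ge cP^{-8}N\min(\|\h\|^2,\|\h\|^\theta),\qquad\gamma(\h)\ge cB^{-2d-6}N\min(1,\|\h\|^2).
\end{equation}
The first bound follows from $U\ge1$, \eqref{eq:trunc} and $N\le2dP^8t\sigma^2$.

For the second, fix a sphere $\|\et\|=\ell\le1$ and let $\delta=1/B$. On the cap of angular radius $\delta$ around the direction of $\be$ (any direction if $\be=\0$), we have $x\ge b\ell-1$ and so $U^2\ge c\cosh(b\ell)$. Use polar coordinates about $\h$ or $-\h$, such that the centre of the cap has polar angle $\phi_0\le\pi/2$. The cap contains all points with polar angle in $[\phi_0+\delta/4,\phi_0+3\delta/4]$ and azimuth within $\delta/4$ of that of the centre. The sine of these polar angles is at least $c\delta$. Hence the cosine of the polar angle maps the normalized surface measure, restricted to the cap, to a measure with density at least $c\delta^{2d}$ on an interval $I$ of length at least $c\delta^2$. Since $\int_I(1-\cos ps)\,ds\ge c|I|\min(1,p^2|I|^2)$ for all $p$, the spherical mean of $U^2(1-\cos\ip\h\et)$ is at least
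\[
c\,\delta^{2d+6}\ell^2\cosh(b\ell)\min(1,\|\h\|^2).
\]
Integration over $\ell$ gives the claim.

\emph{Step 5: the outer region.}
If $P\tau^2>P^{1/5}$, then \eqref{eq:D1} gives $E_{ij}\ge cP\tau^2/(1+\tau^2)\ge cP^{1/5}$. At all other points outside $\mathcal C$ we have $|\tau|\le1$ and $N\|\kk\|^2>P^{1/5}$, so $E_{ij}\ge cB^{-2d-8}P^{1/5}$ by \eqref{eq:D2}, \eqref{eq:tilted} and \eqref{eq:sizes}. For large $\rho_0$, therefore, $E_{ij}\ge P^{1/6}$ outside $\mathcal C$. By \eqref{eq:M1} and \eqref{eq:D3}, the modulus of the integrand in \eqref{eq:goal} is bounded there by
\[
CM(\bb I)P^{2m}e^{-P^{1/6}/4}\sum_{i,j}(1+\tau^2)^{4m-\rho/8}e^{-D_{ij}/2}.
\]
By \eqref{eq:D2} and the first bound in \eqref{eq:tilted},
\[
\int e^{-D_{ij}/2}d\kk\le CN^{-d/2}\bigl(B^2P^8(1+\tau^2)^3\bigr)^{d/\theta},
\]
where we used $N\ge1$ and $\theta\le2$. If $\rho_0/8\ge4m+3d/\theta+1$, the integral over $\tau$ converges. The outer region then contributes at most $CP^Ce^{-P^{1/6}/4}N^{-d/2}M(\bb I)$ in modulus. Since $P\ge\rho_0$, this does not exceed the lower bound in \eqref{eq:central} once $\rho_0$ is large.
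\end{proof}

It remains to combine Lemma~\ref{lem:saddle} with \eqref{eq:conv}. Each frequency $\et_p$ in \eqref{eq:conv} moves $\om$ by at most $\varepsilon$, but it also raises $\rho$ by one. We choose a radius $w$ which then shrinks by the same amount.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
On $\RR^d$, the function $\Lambda_\varepsilon$ is radial. We write it as $\Lambda_\varepsilon(b)=\sum_{j\ge1}a_jb^{2j}$, where $a_j\ge0$ and $a_1=\sigma(\varepsilon)^2$. Let $s_\varepsilon(b)=\sqrt{\Lambda_\varepsilon(b)}/b$ and $s_\varepsilon(0)=\sigma(\varepsilon)$. This is non-decreasing in $b$ and in $\varepsilon$, and $s_\varepsilon(2/\varepsilon)\le\sigma(\varepsilon)\sqrt{\cosh2}\le2\sigma(\varepsilon)$. Moreover,
\begin{equation}\label{eq:slope}
2s_\varepsilon(b)\sqrt{\Lambda_\varepsilon(b)}\le\Lambda_\varepsilon'(b)\le2s_\varepsilon(2b)\sqrt{\Lambda_\varepsilon(b)},
\end{equation}
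where the upper bound uses the Cauchy--Schwarz inequality and $j^2\le4^{j-1}$. Define
\[
w(\rho,\varepsilon)=2s_\varepsilon(1/\varepsilon)-2\rho\varepsilon,
\]
and call $(\rho,\varepsilon)$ sparse if $A(\varepsilon)\le\rho\sigma(\varepsilon)/(16\varepsilon)$. For a suitable $r=r(d,m,\kappa)$, we prove the following for all $\varepsilon=2^n$, $n\in\mathbb Z$.

\medskip\noindent\emph{Claim. If $\rho\ge r$, $(\rho,\varepsilon)$ is sparse and $\|\om\|\ge w(\rho,\varepsilon)$, then $\bb V^{\rho,\varepsilon}(\om)$ is positive semi-definite.}
\medskip

The claim implies the proposition. Indeed, $\sigma(\varepsilon)/\varepsilon\to0$ as $\varepsilon\to\infty$. So for large $\varepsilon$, the pair $(r,\varepsilon)$ is sparse by \eqref{eq:kappa}, and $w(r,\varepsilon)<0$. Then $F_r(\g^\varepsilon)$ is positive definite, and so is its pointwise limit $F_r(\g)$.

Suppose first that $\nu(\|\et\|\le\varepsilon)=0$, which is the case for all small $\varepsilon$. Then $\sigma(\varepsilon)^2=a$, and \eqref{eq:laplace} gives
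\[
\bb V^{\rho,\varepsilon}(\om)=(\pi/a)^{d/2}X_+^p\,F_{p+1}\bigl(A(\varepsilon)X\bigr)\ones,\qquad X=1-\frac{\|\om\|^2}{4a},\quad p=\rho-\frac d2-1 .
\]
The assumptions of the claim yield $X\le2\rho\varepsilon/\sigma(\varepsilon)$, and thus $A(\varepsilon)X\le\rho^2/8\le p^2/4$ for large $r$. Since $J_p>0$ on $(0,p]$ \cite[\S15.3]{watson}, the claim holds.

Now assume that the claim holds for $\varepsilon/2$ and that $\nu(\|\et\|\le\varepsilon)>0$. Rescaling space preserves \eqref{eq:kappa} and the claim, so we may take $\varepsilon=1$. We use the notation of Lemma~\ref{lem:saddle} and write $s=s_1$. Let $(\rho,1)$ be sparse and $\|\om\|\ge w(\rho,1)$.

We first solve \eqref{eq:saddle}. For $t>0$, let $\be$ be the solution of $t\nabla\Lambda(\be)=\om$, and put $q=t\sqrt{\Lambda(b)}$. Both depend continuously on $t$, and \eqref{eq:slope} gives
\begin{equation}\label{eq:q}
2qs(b)\le\|\om\|\le2qs(2b).
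\end{equation}
As $s$ is unbounded, $(\rho-tA)t+q^2\to0$ for $t\to0$. For $t\le4/\sigma$, sparseness gives $tA\le\rho/4$. At $t=4/\sigma$, we therefore have $(\rho-tA)t\ge3\rho/\sigma$. At this point, either $b\ge1/2$ and $q\ge t\sigma b\ge2$, or \eqref{eq:q} gives $q\ge1-\rho/\sigma$. In both cases $q^2\ge1-2\rho/\sigma$. By the intermediate value theorem, \eqref{eq:saddle} has a solution, which we fix. It satisfies
\begin{equation}\label{eq:tq}
q<1\le\rho t+q^2 .
\end{equation}

We observe that \eqref{eq:large} holds with some $c_1=c_1(d,\kappa)$ if
\begin{equation}\label{eq:easy}
b\le4\qquad\text{and}\qquad\sigma\ge c\rho .
\end{equation}
Indeed, \eqref{eq:tq} then gives $1\le C(t\sigma+t^2\sigma^2)$, so that $N\ge t\sigma^2\ge c\rho$, while $P\ge\rho$. We now distinguish two cases.

\emph{Case 1: $(\rho,1/2)$ is sparse.} Then $(\rho+n,1/2)$ is sparse for all $n\ge0$. If $\|\om\|\ge w(\rho,1/2)$, every argument in \eqref{eq:conv} satisfies
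\[
\|\om-\et_1-\dots-\et_n\|\ge w(\rho,1/2)-n=w(\rho+n,1/2).
\]
The claim then follows from the induction hypothesis and Schur's product theorem. Otherwise $\|\om\|<2s(2)-\rho$, and $s(2)\le2\sigma$ gives $\sigma\ge\rho/4$. If $b\ge2$, then $q\le1-\rho/(4\sigma)$ by \eqref{eq:q}. So $t\ge1/(4\sigma)$ by \eqref{eq:tq}, and $b\le q/(t\sigma)\le4$. Hence \eqref{eq:easy} holds.

\emph{Case 2: $(\rho,1/2)$ is not sparse.} Then $\rho\sigma(1/2)/8<A(1/2)\le4\kappa\sigma(1/2)^2$, and so $\sigma\ge\sigma(1/2)\ge c\rho$. In view of \eqref{eq:easy}, we may assume $b>4$. Let $\mu=A(1/2)-A$ be the mass of the shell $1/2<\|\et\|\le1$. If $\sigma(1/2)\ge3\sigma/4$, then $A\le\rho\sigma/16$ gives $\mu\ge\rho\sigma/32$. Otherwise $\mu\ge2d(\sigma^2-\sigma(1/2)^2)\ge\sigma^2$. Either way, $\mu\ge c\rho\sigma$. By isotropy, $x\ge b/4$ on a fixed fraction of the shell, whence
\[
Y:=\int\bar x^4\cosh x\,d\nu\ge c\rho\sigma e^{b/4}.
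\]
From $\rho\le C\sigma\le C\sqrt{\Lambda(b)}$ and \eqref{eq:tq} we get $q\ge c$. Since $\Lambda(b)\le\sigma^2b^2+Y$,
\[
K=\frac{qY}{\sqrt{\Lambda(b)}}\ge c\min\Bigl(\frac Y{\sigma b},\sqrt Y\Bigr)\ge c\rho e^{b/8},\qquad N\ge\frac K{b^2}\ge c\rho .
\]

In every situation not settled by the induction hypothesis, we have thus verified \eqref{eq:saddle} and \eqref{eq:large} with a constant $c_1=c_1(d,\kappa)$. Lemma~\ref{lem:saddle} completes the induction, provided that $r\ge\rho_0(d,m,\kappa,c_1)$.
\end{proof}

\section{Multivariate space-time models}\label{sec:models}

Condition (a) is easy to check. It holds for $\|\h\|^\alpha$ and for $(1+\|\h\|^\alpha)^\beta-1$, where $0<\alpha\le2$ and $0<\beta\le1$. It fails for all non-zero bounded variograms and for $\log(1+\|\h\|^2)$. For pseudo-variograms built from latent dimensions, cf.\ \cite{chen}, Theorem~\ref{thm:main} reads as follows.

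\begin{corollary}
Let $d\ge2$, let $\psi\not\equiv0$ be a continuous Bernstein function on $[0,\infty)$ with $\psi(0)=0$, and let $\bb\xi_1,\dots,\bb\xi_m$ be points of a Euclidean space. Then
\[
g_{ij}(\h)=\psi\bigl(\|\h\|^2+\|\bb\xi_i-\bb\xi_j\|^2\bigr)
\]
has an admissible exponent, if and only if $\psi(\lambda x)\ge2\psi(x)$ for some $\lambda>1$ and all $x>0$.
\end{corollary}

\begin{proof}
Bernstein functions vanishing at zero preserve pseudo-variograms \cite{ds}, and all diagonal entries equal $\psi(\|\h\|^2)$.
\end{proof}

By Theorem~\ref{thm:bessel}, an admissible exponent remains admissible if $g_{ij}(\h)$ is replaced by $g_{ij}(\bb L\h+\x_i-\x_j)$, with a linear map $\bb L$ and delays $\x_1,\dots,\x_m$. Together with Corollary~\ref{cor:sum}, this provides asymmetric and anisotropic models.

One might expect that, in general, it suffices for each diagonal entry to satisfy (a). This is false. We show it for the sum of a common intrinsic field and an independent stationary field, the construction used in \cite{oesting}.

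\begin{theorem}\label{thm:counter}
Let $d\ge2$ and $0<\alpha\le2$. Let $\bb C$ be a continuous isotropic $m$-variate covariance function on $\RR^d$, $m\ge2$, with $C_{ii}(\0)-C_{ii}(\h)=O(\|\h\|^\alpha)$ as $\h\to\0$ for all $i$, and let
\[
g_{ij}(\h)=\|\h\|^\alpha+\tfrac12\bigl(C_{ii}(\0)+C_{jj}(\0)\bigr)-C_{ij}(\h).
\]
Then each $g_{ii}$ has an admissible exponent. If $C_{11}=\dots=C_{mm}$, so has $\g$. If, however, $\bb C$ is integrable, $\alpha<d$ and $C_{11}(\0)\ne C_{22}(\0)$, then $\g$ has no admissible exponent.
\end{theorem}

\begin{proof}
Each $g_{ii}$ lies between two positive multiples of $\|\h\|^\alpha$ and so satisfies (a). The first two claims follow from Theorem~\ref{thm:main}.

For the third, suppose that $r$ is admissible. The argument for \eqref{eq:twotimes}, with $\bb f(u)=(1+u^2)\ones$ and $u=1$, shows that $2^re^{-2t\g}-e^{-t\g}$ is positive definite for all $t>0$. Hence $2^r\bb\Gamma(2t)-\bb\Gamma(t)$ is positive semi-definite, where $\bb\Gamma(t)=\int e^{-t\g(\h)}d\h$. Put $c_i=C_{ii}(\0)$ and $c_0=\int e^{-\|\h\|^\alpha}d\h$. As $\bb C$ is bounded and integrable,
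\[
\Gamma_{ij}(t)=e^{-t(c_i+c_j)/2}\bigl(c_0t^{-d/\alpha}+O(t)\bigr),\qquad t\to0 .
\]
For $\vv=(e^{tc_1},-e^{tc_2},0,\dots,0)^\top$, this gives
\[
\vv^\top\bb\Gamma(2t)\vv=O(t),\qquad\vv^\top\bb\Gamma(t)\vv=c_0\bigl(e^{tc_1/2}-e^{tc_2/2}\bigr)^2t^{-d/\alpha}+O(t).
\]
The second expression is of exact order $t^{2-d/\alpha}$, and $2-d/\alpha<1$. This is a contradiction.
\end{proof}

For instance, let $d\ge2$, $g_{11}(\h)=\|\h\|$, $g_{12}(\h)=g_{21}(\h)=\|\h\|+1/2$ and $g_{22}(\h)=\|\h\|+1-e^{-\|\h\|}$. For large $r$, both marginal models in \eqref{eq:model} are valid for all bounded completely monotone generators, whereas no $r$ achieves this for the bivariate model.

Our proof does not give the least admissible exponent. We also leave open the characterization for $d=1$, for general anisotropic variograms, and for pseudo-variograms with different diagonal entries.

\begin{thebibliography}{99}

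\bibitem{ace}
{\sc Allard, D., Clarotto, L. and Emery, X.} (2022). Fully nonseparable Gneiting covariance functions for multivariate space-time data. \emph{Spat. Stat.} {\bf 52,} 100706.

\bibitem{bm}
{\sc Barbosa, V. S. and Menegatto, V. A.} (2020). A Gneiting-like method for constructing positive definite functions on metric spaces. \emph{SIGMA} {\bf 16,} 117.

\bibitem{chen}
{\sc Chen, W. and Genton, M. G.} (2019). Parametric variogram matrices incorporating both bounded and unbounded functions. \emph{Stoch. Environ. Res. Risk Assess.} {\bf 33,} 1669--1679.

\bibitem{ds}
{\sc D\"orr, C. and Schlather, M.} (2021). Characterization theorems for pseudo-variograms. \emph{arXiv:2112.02595}.

\bibitem{ep}
{\sc Emery, X. and Porcu, E.} (2023). Extending the Gneiting class for modeling spatially isotropic and temporally symmetric vector random fields. \emph{J. Math. Anal. Appl.} {\bf 525,} 127194.

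\bibitem{fi}
{\sc Fields, J. L. and Ismail, M. E. H.} (1975). On the positivity of some ${}_1F_2$'s. \emph{SIAM J. Math. Anal.} {\bf 6,} 551--559.

\bibitem{gneiting}
{\sc Gneiting, T.} (2002). Nonseparable, stationary covariance functions for space-time data. \emph{J. Amer. Statist. Assoc.} {\bf 97,} 590--600.

\bibitem{gs}
{\sc Grzywny, T. and Szczypkowski, K.} (2019). L\'evy processes: concentration function and heat kernel bounds. \emph{arXiv:1907.00778}.

\bibitem{kaleta}
{\sc Kaleta, K. and Sztonyk, P.} (2013). Estimates of transition densities and their derivatives for jump L\'evy processes. \emph{arXiv:1307.1302}.

\bibitem{ks}
{\sc Knopova, V. and Schilling, R. L.} (2012). Transition density estimates for a class of L\'evy and L\'evy-type processes. \emph{J. Theoret. Probab.} {\bf 25,} 144--170.

\bibitem{menegatto}
{\sc Menegatto, V. A.} (2020). Positive definite functions on products of metric spaces via generalized Stieltjes functions. \emph{Proc. Amer. Math. Soc.} {\bf 148,} 4781--4795.

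\bibitem{mop}
{\sc Menegatto, V. A., Oliveira, C. P. and Porcu, E.} (2020). Gneiting class, semi-metric spaces and isometric embeddings. \emph{Constr. Math. Anal.} {\bf 3,} 85--95.

\bibitem{oesting}
{\sc Oesting, M., Schlather, M. and Friederichs, P.} (2017). Statistical post-processing of forecasts for extremes using bivariate Brown-Resnick processes with an application to wind gusts. \emph{Extremes} {\bf 20,} 309--332.

\bibitem{sato}
{\sc Sato, K.} (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press.

\bibitem{schoenberg}
{\sc Schoenberg, I. J.} (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} {\bf 39,} 811--841.

\bibitem{turan}
{\sc Tur\'an, P.} (1984). \emph{On a New Method of Analysis and its Applications}, Wiley, New York.

\bibitem{watson}
{\sc Watson, G. N.} (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd edn. Cambridge University Press.

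\bibitem{zp}
{\sc Zastavnyi, V. P. and Porcu, E.} (2011). Characterization theorems for the Gneiting class of space-time covariances. \emph{Bernoulli} {\bf 17,} 456--465.

\end{thebibliography}
\end{document}
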